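# NegOpt: Making Any Priced Bandit Learner Optimistic for Multiuser Collaborative Edge Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative edge inference, devices split a deep neural network (DNN) with a shared server and learn where to split from observed latencies. The usual method is optimism: each resource keeps a lower confidence bound on its latency, and a planner treats these bounds as true. This design is modular, but for some latency models every valid confidence bound leads to linear regret. We show that the modularity does not depend on confidence bounds. A *priced learner* is a bandit algorithm for one resource whose regret is measured against an adversary who adaptively attaches known prices to the actions. Our black-box procedure, NegOpt, turns any priced learner into a source of optimistic indices for any planner. The expected total error of the indices is at most twice the learner's regret plus an arbitrarily small term, and the factor two is optimal. The theorem requires finite action sets, bounded mean latencies, separate feedback from each resource, and a known law for the actions that a plan triggers. The latency and noise models are otherwise arbitrary and may vary in time. Arbitrary priced learners can therefore be used for bottleneck objectives, early exits with known probabilities, capacity constraints with bounded multipliers, and equilibrium learning. For stationary model classes with adversarial arrivals, feasible sets and monotone Lipschitz objectives, the minimax regret of multiuser partitioning lies between one half and two times the sum of the single-resource priced regrets. NegOpt is centralized and makes polynomially many calls to the learners.

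## I. Introduction

Mobile devices often cannot run a modern DNN quickly on their own. Collaborative edge inference lets a device run the first layers and send the intermediate result to an edge server [2]. The best partition point depends on the device, the link and the server. These are rarely known in advance, so the partition is learned online [3].

Wu et al. [1] recently brought this approach to many users. Their system, CANS, observes the front-end and back-end latencies separately. Devices of one type learn the front end together, and all devices learn the back end together. Their algorithm, FedLinUCB-DW, keeps a lower confidence bound for each part and minimizes the sum. For stationary linear latencies with nearly identical devices in each type, its regret is a back-end term plus one term per device type.

This architecture separates learning from planning, and deployed systems need that separation. A pipeline is limited by its slowest stage [4], a server has finite capacity, and concurrent users compete for it [5]. Optimism handles such objectives by changing only the planner. However, it also dictates how each resource is learned. A better algorithm for one resource, such as a randomized tracker for a changing link, usually outputs actions and no confidence bounds. It then has nothing to give the planner.

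This paper shows that such an algorithm can always supply the planner with indices, provided that it can handle known prices on its actions. That condition is also necessary. Our contributions are as follows. All of them assume finite action sets, mean latencies in $[0,1]$, separate feedback, and known laws for the triggered actions.

1. We convert any priced learner with regret $R$ into optimistic indices with expected total error at most $2R$, up to an arbitrarily small term (Theorem 1). The conversion works for every planner and for many resources at once. It only samples the learner's decisions.
2. We prove a converse (Theorem 2). For every model class, the least achievable error of optimistic indices equals the minimax priced regret up to an absolute constant. If actions may be unavailable, the ratio lies between 1 and 2, and 2 is attained.
3. We determine the minimax regret of multiuser partitioning within a factor of four, for arbitrary stationary classes with adversarial arrivals, feasible sets and monotone Lipschitz objectives (Theorem 3). No logarithm or measure of class size appears.
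4. For linear latencies with known bounds on the number of changes, we obtain square-root dynamic regret for every monotone Lipschitz objective (Corollary 1). Each resource pays only for its own changes.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. Operations on functions are pointwise. We use $\mathbb 1\{\cdot\}$ for indicators, $1/\infty=0$, and $\|x\|_\Sigma^2=x^\top\Sigma x$.

## II. Related Work

| | CANS [1] | Confidence sets [6], [7] | Estimation to decisions [10] | This paper |
|---|---|---|---|---|
| Latency model | Stationary linear | Bounded eluder dimension | General | General |
| Required per resource | Ridge regression | Confidence set | Online estimator and exploration rule | Any priced learner |
| Tight up to constants for every class | No | No | No | Yes, in Theorems 2 and 3 |

*Table I. Comparison of learning approaches.*

**Collaborative Edge Inference.** Partitioning with known parameters has been studied for one user [2], for pipelined throughput [4], and for users who share computing resources [5]. The online methods of [1] and [3] use linear confidence bounds. We take from [1] the division into separately observed resources that are shared by different sets of devices.

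**Optimism and Its Limits.** Optimism has good regret for linear classes [6] and for classes of small eluder dimension [7], but it can be far from optimal [9]. The decision-estimation coefficient gives general upper and lower bounds, which differ by an estimation term [10], [11]. Counterfactual confidence bounds adapt optimism to contextual bandits with a regression oracle [18]. For changing linear rewards, [23] needs no knowledge of the changes but fixes the decision set, while [24] allows adaptive decision sets with a single linear objective.

**Modular and Black-Box Learning.** Optimistic planners are well developed for monotone objectives with triggered arms [14] and for knapsack constraints [15]. Assumption 2 below abstracts the inequality on which those analyses rest, and we claim no novelty for it.

The closest earlier results build modular learners from *supervised* primitives. Online regression can be converted into linear confidence sets [8]. Learners that "know what they know" compose [12], and they suffice for bandits with changing action sets [13]. Corralling [16], [17] combines bandit algorithms that compete to solve one problem, whereas our learners each see a different part of it. We know of no earlier conversion from an arbitrary bandit algorithm to optimistic indices.

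Our priced problem extends apple tasting [20]. The price adjustment is inspired by ascending auctions [21], and the matching of errors level by level is inspired by calibration [22].

## III. Problem Formulation

### A. Resources and Priced Bandits

There are $T$ rounds and finitely many resources. Resource $j$ has a nonempty finite set $\mathcal A_j$ of *queries* and a null query $\perp$. A *model* $\theta$ specifies, for each round $t$, a latency curve $f_t:\mathcal A_j\to[0,1]$ and an observation law $Q_t(\cdot\mid a)$ for each query. The null query has $f_t(\perp)=0$ and returns nothing.

A model class $\Theta_j$ is any nonempty set of models. It is *stationary* if its models do not depend on $t$. The true models are fixed before the interaction. All spaces are standard Borel and all rules are measurable.

**DNN Partitioning.** The partition points are $p\in\{0,\dots,P\}$. Resource $0$ is the back end, with null query $p=P$, which is fully local inference. Resource $k\in[K]$ is the front end shared by the devices of type $k$, with null query $p=0$.

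**Priced Bandits.** Fix one resource and a parameter $B\in[1,\infty]$. In each round, an adversary who knows $\theta$ and the past transcript either *passes* or offers prices $c\in[-B,1]^{\mathcal A}$. It makes at most $N$ offers. Given an offer, the learner answers $a\in\mathcal A\cup\{\perp\}$ and observes $y\sim Q_t(\cdot\mid a)$. With $c(\perp)=0$, its regret in that round is

$$\rho_t(c,a)=\max_{b\in\mathcal A\cup\{\perp\}}(c-f_t)(b)-(c-f_t)(a)\ \ge 0. \tag{1}$$

One may read $c(a)$ as the local time saved by using the resource. When $B=\infty$, the price $-\infty$ is allowed and makes a query unavailable.

A *priced learner* is a kernel $\pi(a\mid H,c)$, where $H$ is the transcript of passes, offers, answers and observations. Let $R(\theta)$ be its expected total regret on $\theta$ against the worst adversary, and define

$$V_B(\Theta,N)=\inf_\pi\sup_{\theta\in\Theta}R(\theta).$$

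### B. Multiuser Tasks and Optimistic Planners

In round $t$ the environment reveals a *task*, which may depend on the models and on the whole past. The task names a set $\mathcal J_t$ of resources and a set of *plans*. Resource $j$ appears in at most $N_j$ tasks. The system executes one plan.

**Assumption 1 (Feedback).** Executing plan $x$ draws and reveals a query $a_j\in\mathcal A_j\cup\{\perp\}$ for each $j\in\mathcal J_t$. Given the past and $x$, the query has a known law $q_j^x$. Given also $a_j$, resource $j$ returns its own observation with law $Q_{j,t}(\cdot\mid a_j)$. If $B<\infty$, then for every $j\in\mathcal J_t$ and $a\in\mathcal A_j$ there is a *probing plan* with $q_j^x(a)=1$.

No independence across resources is required.

An *index* for a resource is a vector $I\in[0,1]^{\mathcal A}$, with $I(\perp)=0$. Each task comes with a *planner*, which maps indices $\mathbf I=(I_j)_{j\in\mathcal J_t}$ to a plan $x(\mathbf I)$. We measure the error of an index by its *slack*

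$$s(I,q;f)=\sum_{a\in\mathcal A}q(a)\,(f-I)_+(a)+\max_{b\in\mathcal A}(I-f)_+(b). \tag{2}$$

The first term is small when the index is tight on the queries that are used. The second is small when the index is optimistic at every query.

Each task also has a performance measure $\operatorname{gap}_t(x;\mathbf f)$, such as the regret of plan $x$ under the curves $\mathbf f=(f_j)_j$.

**Assumption 2 (Optimistic planner).** There are constants $\Lambda\ge1$ and $D\ge 0$ such that, for all curves and indices,

$$\operatorname{gap}_t(x(\mathbf I);\mathbf f)\le\Lambda\sum_{j\in\mathcal J_t}s\big(I_j,q_j^{x(\mathbf I)};f_j\big).$$

If $B<\infty$, every probing plan has gap at most $D$.

Suppose that a decision $p$ from a finite set sends query $\phi_j(p)$ to resource $j$. A *monotone objective* is a cost $\ell(p;\mathbf f)=\Phi\big(p,(f_j(\phi_j(p)))_j\big)$, where $\Phi$ is known, nondecreasing and 1-Lipschitz in each latency. Examples are the total latency, the bottleneck latency and the overshoot of a deadline, each with arbitrary known costs added.

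**Proposition 1.** The inequality in Assumption 2 holds in the following cases. In (a)–(d), the gap is $\ell(x;\mathbf f)-\min_{x'}\ell(x';\mathbf f)$ and the planner minimizes $\ell(\cdot\,;\mathbf I)$.

- **(a) Monotone objectives,** with $\Lambda=1$.
- **(b) Early exits,** with $\Lambda=1$. Here there are finitely many plans and $\ell(x;\mathbf f)=h(x)+\sum_j\sum_aq_j^x(a)f_j(a)$ for a known $h$. A resource may be reached with arbitrarily small probability.
- **(c) Shared capacity,** with any penalty $\Lambda\ge1$. A plan is a distribution over decisions, and
$$\ell(x;\mathbf f)=\mathbb E_x\ell_0(p;\mathbf f)+\Lambda\big(\mathbb E_xf_r(\phi_r(p))-\beta\big)_+,$$
where $f_r$ measures load, $\beta$ is the capacity, and the monotone objective $\ell_0$ does not involve $f_r$. If the constrained problem is feasible and has a Lagrange multiplier at most $\Lambda-1$, the gap bounds both the excess cost and the violation.
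- **(d) Makespan of $\kappa$ concurrent devices,** with $\Lambda=\kappa$. Device $m$ has a monotone objective $\ell_m$ of the joint decision, and $\ell=\max_m\ell_m$. The query $a_j$ is that of a uniformly drawn device.
- **(e) Selfish devices,** with $\Lambda=\kappa$. In the setting of (d), the planner returns a mixed Nash equilibrium for the costs $\ell_m(\cdot\,;\mathbf I)$. The gap is the sum over devices of the best gain from a unilateral deviation under $\mathbf f$.

## IV. Algorithm

### A. Confidence Bounds and Their Limitations

FedLinUCB-DW controls the slack by making the second term of (2) vanish with high probability. That requirement can be too strong.

Consider a server with one query and exact observations. Its latency is $1$ through an unknown round $\tau\in\{0,\dots,T\}$ and $0$ afterwards. Local inference costs $1/2$. Suppose that an index satisfies $\Pr(I_t\le f_t)\ge1-\delta$ for all $t$ and $\tau$. Before round $t$, the models $\tau=T$ and $\tau=t-1$ generate the same data. Hence under $\tau=T$ we have $I_t=0$ with probability at least $1-\delta$. The planner then offloads, and its regret is at least $(1-\delta)T/2$.

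Yet this class has priced regret at most $2\sqrt T$. Until it has seen a zero, a learner can reject nonpositive prices and accept a positive price with probability $T^{-1/2}$. The slow rounds cost at most $\sqrt T$ in total. In expectation, at most $\sqrt T$ fast rounds with positive prices pass before a zero is seen, and the model is known from then on. This learner has no useful confidence bound, so we need another way to obtain an index from it.

### B. Negotiated Optimism

NegOpt lets the planner and the learners negotiate in simulation before anything is executed. The current index is offered to the learner as a price vector. When the planner uses a query, its index rises. When the learner asks for a query, its index falls. The planner moves only after every learner has declined.

By (1), the regret of declining equals the second term of (2). The regret of asking for $a$ is at least $(f-I)_+(a)$. Since each index moves on a line, almost every rise below the cap of 1 is undone by a fall at nearly the same level. A stack records this pairing. Pairing by level is essential: matching only the average demands would control signed errors, whereas nonlinear objectives need positive parts.

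Fix $\varepsilon\in(0,1]$ and set

$$A=\max_j|\mathcal A_j|,\qquad L=\lceil4/\varepsilon\rceil,\qquad n=\lceil2A(L+1)/\varepsilon\rceil .$$

For each $j\in\mathcal J_t$ and $a\in\mathcal A_j$, keep a stack of divisible mass with height $h_j(a)$. The heights determine the indices and the prices:

$$I_j(a)=\min\Big\{1,\frac{\lfloor h_j(a)\rfloor}{L}\Big\},\qquad c_j(a)=\begin{cases}I_j(a),&h_j(a)\ge1,\\-B,&h_j(a)<1.\end{cases} \tag{3}$$

A *call* to learner $j$ draws a fresh answer from $\pi_j(\cdot\mid H_j,c_j)$ and leaves its transcript $H_j$ unchanged.

**Algorithm 1: NegOpt, round $t$**

1. **Reset.** Empty all stacks.
2. **Negotiate.** For each step $i=1,\dots,n$:
   - For each $j\in\mathcal J_t$ in turn, call learner $j$ repeatedly, and treat its answer $a$ as follows.
     - *Null call:* if $a=\perp$, go to the next resource.
     - *Pop call:* if $a\ne\perp$ and $h_j(a)\ge1$, remove the top unit of mass from stack $(j,a)$ and call again.
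     - *Probe call:* otherwise, let $x_i$ be a probing plan for $(j,a)$ and end step $i$.
   - If every learner made a null call, the step is *regular*. Set $x_i=x(\mathbf I)$. Put mass $q_j^{x_i}(a)$, labelled $i$, on top of each stack $(j,a)$.
3. **Execute.** Draw $i$ uniformly from $[n]$ and execute $x_i$. Observe each $a_j$ and $y_j$.
4. **Select.** For each $j\in\mathcal J_t$, toss a fair coin.
   - On tails, select the null call of learner $j$ in step $i$, if there was one.
   - On heads, if step $i$ ended with a probe call of learner $j$, select that call.
   - On heads, if step $i$ is regular and $a_j\ne\perp$, draw a uniform point of the mass that step $i$ put on stack $(j,a_j)$. Select the call that removed this point, if there was one.
5. **Update.** If a call of learner $j$ was selected, append its prices and answer to $H_j$, together with $y_j$ unless the answer was null. Append a pass to the transcript of every other learner.

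When $B=\infty$, probe calls cannot occur, so every executed plan is the planner's own response to an index.

The slack $\sigma_{j,t}$ of resource $j$ in round $t$ is determined by the executed step $i$. If that step is regular and $j\in\mathcal J_t$, it is $s(I_j,q_j^{x_i};f_{j,t})$, with the index used in step $i$. If the step is a probe of learner $j$, it is $B$. Otherwise it is $0$.

### C. Theoretical Performance Guarantee

**Theorem 1 (Conversion).** Under Assumption 1, for arbitrary priced learners, planners and true models, NegOpt satisfies

$$\mathbb E\sum_{t=1}^T\sigma_{j,t}\le2R_j(\theta_j)+\varepsilon N_j\qquad\text{for every resource }j, \tag{4}$$

where $R_j(\theta_j)$ is the priced regret of learner $j$ with at most $N_j$ offers. If Assumption 2 also holds, the expected total gap of the executed plans is at most

$$\max\{\Lambda,D/B\}\sum_j\big(2R_j(\theta_j)+\varepsilon N_j\big). \tag{5}$$

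Bound (4) for one resource holds however badly the other learners behave. It also preserves any dependence of $R_j$ on the true model. In particular, transcripts may begin with offline data, and the benefit of such a warm start is inherited.

To state the converse, consider the *index game* for one resource. In each round the adversary passes or presents a planner $I\mapsto q(I)$, and it presents at most $N$ planners. The player may evaluate the planner freely. It then publishes an index $I$, pays $s(I,q(I);f_t)$, and sees a query drawn from $q(I)$ with its observation. If $B<\infty$, it may instead pay $B$ to observe a query of its choice. Let $U_B(\Theta,N)$ be the minimax expected total payment.

**Theorem 2 (Equivalence).** For every model class and every $B\in[1,\infty]$,

$$\frac{V_B(\Theta,N)}{1+2/B}\le U_B(\Theta,N)\le2V_B(\Theta,N).$$

For every $B$, some class attains the upper bound with a positive value.

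Thus a class admits good optimistic indices exactly when it has small priced regret.

We now return to DNN partitioning. In each round the adversary chooses a device type and a monotone objective of its front-end and back-end latencies. Type $k$ arrives $N_k$ times, and $T=\sum_kN_k$. If $B=\infty$, the adversary also chooses a nonempty set of feasible partition points. If $B<\infty$, all points are feasible and each $\Phi$ takes values in an interval of length $B+4$. Let $\operatorname{Reg}_B^*$ be the minimax expected regret against the best feasible point of each round.

**Theorem 3 (Minimax regret).** For arbitrary stationary classes $\Theta_0,\dots,\Theta_K$, put

$$\mathcal V=V_B(\Theta_0,T)+\sum_{k=1}^KV_B(\Theta_k,N_k).$$

Then

$$\tfrac12\mathcal V\le\operatorname{Reg}_B^*\le2(1+4/B)\,\mathcal V.$$

The lower bound already holds when each objective is the total latency plus a known cost.

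In this worst-case sense, nonlinear monotone objectives are no harder than total latency with known costs, up to a constant. The lower bound does use those costs. The problem without them may be easier.

**Case study.** Suppose that the latencies are linear in known features, of dimension $d_b$ for the back end and $d_f$ for the front ends. Observations lie in $[0,1]$ and have the latency as their mean. The parameter of resource $j$ is constant on each of at most $S_j$ intervals. The bounds $S_j$ and $N_j$ are known, but the change times are not.

**Corollary 1.** In this setting, for adaptively chosen arrivals, feasible sets and monotone objectives, NegOpt with the learners of Lemma 6, $B=\infty$ and $\varepsilon=1/T$ has expected dynamic regret at most

$$2\sqrt{6\ln(3T)}\,\Big[(d_b+1)\sqrt{S_0T}+(d_f+1)\sum_{k=1}^K\sqrt{S_kN_k}\Big]+2 .$$

Take $M$ devices in $K$ equal groups, with $T_1$ requests each and $S_k=S$ for all $k\ge1$. The regret averaged over devices is

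$$\widetilde O\Big(d_b\sqrt{S_0T_1/M}+d_f\sqrt{SKT_1/M}\Big).$$

For $S_0=S=1$ this is the rate in the case study of [1]. The same cooperative gain therefore holds for changing resources and nonlinear objectives. By Section IV-A, valid confidence bounds cannot achieve it, even with one change.

### D. Computation and Communication Complexity

Each round makes at most $2n=O(A/\varepsilon^2)$ calls to each participating learner and at most $n$ calls to the planner. In DNN partitioning, $\varepsilon=T^{-1/2}$ gives $O(PT)$ calls per round and an additive slack of $2\sqrt T$. The learners' own running time is not included.

The negotiation needs the current transcripts of the participating learners. If the server holds them, one exchange before and one after each inference suffice. We do not obtain the logarithmic communication of [1]. Likewise, cases (d) and (e) use one observation per resource per round and claim no speed-up from concurrency.

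## V. Examples

Two examples show that the feedback requirements cannot simply be dropped. Both take $B=\infty$.

**Separate feedback.** Let $T\ge P\ge3$, and let only the points $1,\dots,P-1$ be feasible. For $i\in[P-1]$, take exact observations of the front-end and back-end curves

$$f^{(i)}(a)=\frac12+\frac{i}{4P}-\frac12\mathbb 1\{a=i\},\qquad g^{(i)}(a)=\frac12-\frac{i}{4P}.$$

One observation of either curve identifies $i$. A learner that accepts the first positive price therefore has priced regret at most $2$. With $\varepsilon=1/T$, NegOpt has regret at most $10$ for the total latency.

Now let both curves have the same uniformly random $i$, and reveal only their sum, $1-\frac12\mathbb 1\{a=i\}$. Every algorithm makes at least $(P-2)/2$ wrong choices in expectation. Its regret is at least $(P-2)/4$.

**Known query laws.** Take one query and $f_t=\theta_t$ with $\theta\in\{0,1\}^T$. Querying in a round with $\theta_t=0$ reveals all of $\theta$. Querying in any other round reveals only that $\theta_t=1$. The learner of Section IV-A has priced regret at most $2\sqrt T$ here too.

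Suppose that the plan makes the query exactly when $\theta_t=1$, and that this law is hidden until the index is published. The slack in round $t$ is then $|I_t-\theta_t|$. For uniformly random $\theta$, every method has expected total slack $T/2$.

## VI. Conclusion

With separate feedback and known query laws, any priced bandit learner can supply optimistic indices to any planner at a loss of a factor two, and this factor is optimal. The modular design of CANS thus extends to arbitrary latency models and to nonlinear, constrained and strategic objectives. For stationary classes with adversarial feasible sets and monotone objectives, it attains the minimax regret within a factor of four. Low communication, and plans whose queries depend on unknown dynamics, remain open.

# Supplementary Material

## Notations

Fix the true models. In Lemmas 1–4, fix a resource $j$ and drop its subscript. Let $\mathcal E_t$ be the $\sigma$-field generated by everything before the negotiation of round $t$, including the task. The transcript $H$ is $\mathcal E_t$-measurable.

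Number the learner's calls in round $t$ by $k=1,2,\dots$. Let $\chi_k$ indicate that call $k$ takes place, and let $c^k$ and $a^k$ be its prices and answer. Terms with $\chi_k=0$ are read as zero. Let $Z_t$ indicate that a call is selected, and denote that call by $(\bar c_t,\bar a_t)$.

## Proofs of the Conversion Theorem

**Lemma 1 (Number of Calls).** The learner receives at most $2n$ calls in a round.

*Proof.* Each step contains at most one of its null calls. A regular step adds at most one unit of mass to its stacks in total, and each pop call removes one unit. Hence its pop calls are no more numerous than the regular steps. Each probe call ends a different nonregular step. So there are at most $n$ null calls and at most $n$ others. ∎

**Lemma 2 (Uniform Selection).** Given $\mathcal E_t$ and the whole negotiation, every call that took place is selected with probability exactly $1/(2n)$. If the selected answer is not null, it equals the query that was executed.

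*Proof.* A null call is selected exactly when its step is drawn and the coin shows tails. A probe call is selected exactly when its step is drawn and the coin shows heads, and the probing plan then makes the requested query.

Consider a pop call with answer $a$. Let $m_i$ be the mass labelled $i$ that it removed, so $\sum_im_i=1$. The call is selected when a step $i$ is drawn, the executed query is $a$, the coin shows heads, and the uniform point falls in the removed part. By Assumption 1 this has probability

$$\sum_{i:\,m_i>0}\frac1n\cdot q^{x_i}(a)\cdot\frac12\cdot\frac{m_i}{q^{x_i}(a)}=\frac1{2n}.\qquad∎$$

**Lemma 3 (Faithful Simulation).** The learner's transcript has the law of a priced game against some adversary that makes at most $N_j$ offers. Consequently,

$$\mathbb E\sum_tZ_t\,\rho_t(\bar c_t,\bar a_t)\le R_j(\theta_j).$$

*Proof.* Both $\chi_k$ and $c^k$ are determined before call $k$, and $a^k$ is a fresh draw from $\pi(\cdot\mid H,c^k)$. For any bounded $\varphi$, put $\widetilde\varphi(c)=\sum_a\pi(a\mid H,c)\varphi(c,a)$. Using Lemma 2 in the first and last equalities,

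$$\begin{aligned}
\mathbb E[Z_t\varphi(\bar c_t,\bar a_t)\mid\mathcal E_t]
&=\frac1{2n}\sum_{k=1}^{2n}\mathbb E[\chi_k\varphi(c^k,a^k)\mid\mathcal E_t]\\
&=\frac1{2n}\sum_{k=1}^{2n}\mathbb E[\chi_k\widetilde\varphi(c^k)\mid\mathcal E_t]
=\mathbb E[Z_t\widetilde\varphi(\bar c_t)\mid\mathcal E_t].
\end{aligned}$$

Thus, given $\mathcal E_t$, $Z_t=1$ and $\bar c_t$, the selected answer has law $\pi(\cdot\mid H,\bar c_t)$.

The selection uses the negotiation, the drawn step, the executed query and fresh randomness. It does not use the observation. By Assumption 1 and Lemma 2, the observation attached to a non-null answer therefore has conditional law $Q_t(\cdot\mid\bar a_t)$.

These two laws depend on $\mathcal E_t$ only through $H$, so they remain valid when we condition on $H$ in place of $\mathcal E_t$. Let the adversary draw its move in round $t$ from the conditional law, given $H$, of the entry "pass" or "offer $\bar c_t$". By the chain rule, it produces the same law of transcripts as NegOpt. Offers occur only when $j\in\mathcal J_t$, so there are at most $N_j$ of them. ∎

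**Lemma 4 (Per-Round Slack).** If $j\in\mathcal J_t$, then

$$\mathbb E[\sigma_{j,t}\mid\mathcal E_t]\le2\,\mathbb E[Z_t\rho_t(\bar c_t,\bar a_t)\mid\mathcal E_t]+\varepsilon .$$

*Proof.* Fix the negotiation and write $f=f_t$ and $\rho^k=\rho_t(c^k,a^k)\ge0$. For a regular step $i$, let $I^i$ be the index given to the planner and let $q^i=q^{x_i}$. We charge the three sources of slack to the three kinds of calls.

*Optimism.* In a regular step $i$, the learner's stacks do not change between its null call and the planner's move. By (3), the prices of that call differ from $I^i$ only at queries with price $-B$ and index $0$. At those queries both $(c-f)_+$ and $(I^i-f)_+$ vanish. So the regret of this null call is exactly $\max_b(I^i-f)_+(b)$.

*Probes.* A probe call asks for a query $a$ with price $-B$. Its regret is at least $f(a)+B\ge B$.

*Tightness.* Give the mass that step $i$ puts on stack $a$ the weight $(f-I^i)_+(a)$ per unit. The total weight is

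$$W=\sum_{i\text{ regular}}\sum_aq^i(a)(f-I^i)_+(a).$$

If step $i$ finds the stack at height $h$, its mass occupies positions in $(h,h+1]$. A piece of mass keeps its position until it is removed.

Suppose that call $k$ removes a piece at position $z$, when the height is $h'$. Then $z\in(h'-1,h']$, so $h'<h+2$ and $c^k(a)\le I^i(a)+2/L$. Comparing the answer with $\perp$ in (1), and using $\rho^k\ge0$, gives $\rho^k\ge(f-c^k)_+(a)$. The piece therefore has weight at most $\rho^k+2/L$ per unit. Each pop call removes one unit, and there are at most $n$ such calls.

Now consider mass that is never removed. If $I^i(a)=1$, its weight is zero. Otherwise $h<L$, so it lies below height $L+1$. Each stack holds at most $L+1$ such mass, with weight at most one per unit. Hence

$$W\le\sum_{k\text{ pop}}\rho^k+\frac{2n}{L}+A(L+1).$$

Adding the three bounds gives

$$\sum_{i\text{ regular}}s(I^i,q^i;f)+\sum_{k\text{ probe}}B\le\sum_k\chi_k\rho^k+\frac{2n}{L}+A(L+1).$$

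Divide by $n$. The left side becomes the expectation of $\sigma_{j,t}$ given the negotiation. By Lemma 2, the first term on the right becomes twice the corresponding expectation of $Z_t\rho_t(\bar c_t,\bar a_t)$. Each remaining term is at most $\varepsilon/2$ by the choice of $L$ and $n$. ∎

**Proof of Theorem 1.** Sum Lemma 4 over the at most $N_j$ rounds with $j\in\mathcal J_t$, and apply Lemma 3. This proves (4).

If the executed step is regular, Assumption 2 bounds its gap by $\Lambda\sum_j\sigma_{j,t}$. If it is a probe of learner $j$, its gap is at most $D=(D/B)\sigma_{j,t}$. Summing over rounds and using (4) proves (5). ∎

**Proof of Proposition 1.** Suppose that for all plans and all pairs of curves,

$$\ell(x;\mathbf f)-\ell(x;\mathbf f')\le\Lambda\sum_j\sum_aq_j^x(a)(f_j-f'_j)_+(a). \tag{6}$$

Let $x$ minimize $\ell(\cdot\,;\mathbf I)$ and let $x^*$ minimize $\ell(\cdot\,;\mathbf f)$. Then

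$$\ell(x;\mathbf f)-\ell(x^*;\mathbf f)\le[\ell(x;\mathbf f)-\ell(x;\mathbf I)]+[\ell(x^*;\mathbf I)-\ell(x^*;\mathbf f)].$$

By (6), the two brackets are bounded by $\Lambda$ times the first and second terms of (2), summed over resources. So it suffices to verify (6).

In (a), it follows by changing one latency at a time. In (b), it follows from linearity. In (c), average (a) over decisions and use $u_+-v_+\le(u-v)_+$ for the penalty.

For the last claim of (c), let $\mathrm{OPT}$ be the constrained optimum, $\lambda^*\le\Lambda-1$ its multiplier, and $v$ the violation of a plan $x$. Duality gives $\mathbb E_x\ell_0\ge\mathrm{OPT}-\lambda^*v$, so $\ell(x;\mathbf f)\ge\mathrm{OPT}+v$. The minimum of $\ell$ is therefore $\mathrm{OPT}$. The gap is at least $v$, and also at least $\mathbb E_x\ell_0-\mathrm{OPT}$.

In (d), the difference of two maxima is at most the sum of the positive parts of the devices' differences. Since $q_j^x$ is the average of the $\kappa$ devices' query laws, (6) holds with $\Lambda=\kappa$.

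In (e), let $x'_m$ be the profile after the best deviation of device $m$ under $\mathbf f$. Since $x$ is an equilibrium under $\mathbf I$,

$$\ell_m(x;\mathbf f)-\ell_m(x'_m;\mathbf f)\le[\ell_m(x;\mathbf f)-\ell_m(x;\mathbf I)]+[\ell_m(x'_m;\mathbf I)-\ell_m(x'_m;\mathbf f)].$$

Summed over $m$, the brackets are bounded by $\kappa$ times the two terms of (2), summed over resources. ∎

## Proofs of the Minimax Bounds

The next lemma is the standard equivalence of mixed and behavioral strategies [26].

**Lemma 5 (Private Memory).** Allowing a priced learner private randomness and memory does not decrease $V_B$.

*Proof.* Draw all private randomness in advance as a seed. Define $\pi(a\mid H,c)$ as the probability that the seed answers $a$ to $c$, conditioned on its reproducing the answers in $H$ when fed the offers and observations in $H$. If that event has probability zero, answer $\perp$.

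Along a transcript, these conditional probabilities multiply to the probability that the seed produces all its answers. The adversary and the observations depend on the seed only through those answers. So both learners induce the same law of transcripts for every model and adversary. ∎

**Proof of Theorem 2.** For the upper bound, run NegOpt with one resource and a nearly optimal learner, and let $\varepsilon\to0$ in (4).

For the lower bound, we turn a player of the index game into a priced learner. Given prices $c$, present the planner that chooses a maximizer $a$ of $c-I$ over $\mathcal A\cup\{\perp\}$. If the player publishes $I$, answer $a$. For a maximizer $u$ of $c-f_t$,

$$\rho_t(c,a)=(c-f_t)(u)-(c-f_t)(a)\le(I-f_t)(u)+(f_t-I)(a),$$

which is at most the slack. If the player instead pays $B$ for a query, answer that query. The regret is then at most $B+2=(1+2/B)B$. Lemma 5 gives $V_B\le(1+2/B)U_B$.

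For sharpness, take $N=T$, one query, and all sequences $f_t\in\{0,1\}$, where an observation reveals only the current value. A learner that accepts price $c$ with probability $c_+$ has expected regret $c_+(1-c_+)\le1/4$ for either value of $f_t$. So $V_B\le T/4$.

In the index game, let the values be independent fair bits and let the planner always query. Publishing $I$ costs $\mathbb E|I-f_t|=1/2$, and probing costs $B\ge1$. So $U_B\ge T/2\ge2V_B$, and equality follows from the upper bound. ∎

**Proof of Theorem 3.** For the upper bound, apply (5) and Proposition 1(a) with $\Lambda=1$. When $B<\infty$, choosing partition point $a$ probes query $a$, and we may take $D=B+4$. Use nearly optimal learners and let $\varepsilon\to0$.

For the lower bound, first note that passes do not help the adversary in a stationary class. A learner for $N$ consecutive offers can ignore them. It then faces an initial segment of a game without passes, and its regrets are nonnegative. With Lemma 5, every learner for $N$ consecutive offers has worst-case regret at least $V_B(\Theta,N)$.

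Fix any algorithm for the multiuser system. Let the two observations of each round be conditionally independent, and let the types arrive in consecutive blocks.

*Back end.* Fix all front-end models. When a device with front-end curve $f$ arrives, encode back-end prices $c$ by the objective

$$\Phi(p,z_1,z_2)=z_1+z_2-f(p)-c(p).$$

A price of $-\infty$ makes the point infeasible. For finite $B$, the values of $\Phi$ lie in $[-2,B+2]$, so the objective is admissible. If $g$ is the back-end curve, the true cost of $p$ is $g(p)-c(p)$. The regret of the system therefore equals the priced regret (1).

The front-end observations can be simulated privately, so the algorithm defines a priced learner for $\Theta_0$. Hence $\operatorname{Reg}_B^*\ge V_B(\Theta_0,T)$.

*Front ends.* Fix a back-end model with curve $g$, and encode front-end prices by $\Phi(p,z_1,z_2)=z_1+z_2-g(p)-c(p)$. Let $\delta>0$, and suppose that models and adversaries have been chosen for the blocks before $k$.

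By privately simulating those blocks and the back end, the algorithm defines a priced learner for $\Theta_k$ in block $k$. This learner does not depend on the models of later types, which have produced no observations yet. Choose a model and an adversary that give it regret at least $V_B(\Theta_k,N_k)-\delta$. This choice does not affect the earlier blocks.

Induction on $k$ and $\delta\to0$ give $\operatorname{Reg}_B^*\ge\sum_kV_B(\Theta_k,N_k)$. Averaging the two lower bounds completes the proof. ∎

## Proofs for the Case Study

The following learner combines two known tools: exponential weights [25] and the log-determinant barrier [19].

**Lemma 6 (Switching Linear Learner).** Let $f_t(a)=\langle w_t,\mathbf x_a\rangle\in[0,1]$ for known features $\mathbf x_a\in\mathbb R^d$, where $w_t$ is constant on each of at most $S$ intervals. Let observations lie in $[0,1]$ with mean $f_t(a)$. For every $B$, there is a priced learner with

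$$R(\theta)\le(d+1)\sqrt{6SN\ln(3T)}.$$

*Proof.* Let $\mathcal K$ be the convex set of linear curves with values in $[0,1]$. It lies in the sup-norm unit ball of a space of dimension at most $d$. By the volume bound, it contains a $1/T$-net of size at most $(3T)^d$. Take as experts all length-$T$ sequences of net points with at most $S$ constant pieces. The logarithm of their number is at most $S(d+1)\ln(3T)$.

Run exponential weights with rate $1/2$ on the squared errors of the observed queries, and let $\hat f_t\in\mathcal K$ be the weighted mean. Squared loss on $[0,1]$ is $1/2$-exp-concave. The cumulative loss of this forecaster therefore exceeds that of any expert by at most twice the logarithm of the number of experts [25, Theorem 3.2]. Some expert is within $1/T$ of $f_t$ in every round. Taking expectations, with $\hat f_t(\perp)=0$,

$$\mathbb E\sum_t(\hat f_t-f_t)^2(a_t)\le2S(d+1)\ln(3T)+\frac1T\le3S(d+1)\ln(3T), \tag{7}$$

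where the sum is over rounds with an offer.

Given prices $c$, consider the available queries together with $\perp$, and put $\mathbf x_\perp=0$. Work in the span of their features. Let $\Sigma(q)=\sum_aq(a)\mathbf x_a\mathbf x_a^\top$, with determinant $1$ if the span is trivial. Draw the answer from a distribution $q$ that minimizes

$$\langle\hat f_t-c,q\rangle-\gamma^{-1}\ln\det\Sigma(q).$$

The minimum is attained where $\Sigma(q)$ is invertible on the span. First-order optimality in the direction of an available $u$ gives

$$\langle\hat f_t-c,q\rangle-(\hat f_t-c)(u)\le\frac{d-\|\mathbf x_u\|^2_{\Sigma(q)^{-1}}}{\gamma}.$$

Let $\Delta^2=\sum_aq(a)(\hat f_t-f_t)^2(a)$. Since $\hat f_t-f_t$ is linear, the Cauchy–Schwarz inequality gives

$$(\hat f_t-f_t)(u)\le\|\mathbf x_u\|_{\Sigma(q)^{-1}}\Delta\le\frac{\|\mathbf x_u\|^2_{\Sigma(q)^{-1}}}{\gamma}+\frac{\gamma\Delta^2}{4},\qquad\langle f_t-\hat f_t,q\rangle\le\Delta\le\frac1\gamma+\frac{\gamma\Delta^2}{4}.$$

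Add the three inequalities with $u$ the best answer. The expected regret of the round is at most $(d+1)/\gamma+\gamma\Delta^2/2$. By (7), the total is at most

$$(d+1)\Big[\frac N\gamma+\frac32\gamma S\ln(3T)\Big].$$

Choose $\gamma=\sqrt{2N/(3S\ln(3T))}$. ∎

**Proof of Corollary 1.** Use Lemma 6 for each resource, and apply (5) with $B=\infty$ and $\Lambda=1$. The back end appears in $T$ tasks and the front ends appear in $T$ tasks in total. With $\varepsilon=1/T$, the additive terms sum to $2$. ∎
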